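# Barrier annealing for perceptron problems: worst-case analysis and efficient sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary perceptron problems with $M$ examples and $N$ weights, in which solutions are reweighted by a logarithmic barrier. Straziota, Demyanenko, Baldassi and Lucibello proposed annealing the shape of this barrier in a single-flip Markov chain, and observed numerically that the method also works on structured data. We prove that a scheme of this kind samples in total variation in polynomial time, with no randomness assumption on the data. Let $X\in[-1,1]^{M\times N}$ be any matrix with $\|X\|_{\rm op}\le\Lambda\sqrt N$ and $M\le\Lambda N$. The chain samples the barrier-weighted solutions of $\|Xw\|_\infty<\kappa\sqrt N$ as soon as $\kappa\ge C\sqrt{\log\Lambda}$, and for every fixed $\kappa>0$ at small load $M/N$. Simulated annealing therefore reaches Spencer's discrepancy bound on all matrices of bounded normalized norm, including Hadamard matrices. We also prove the guarantee for the asymmetric perceptron with correlated Gaussian examples. The main tool is a continuation principle that turns a curvature bound, valid only outside a rare set, into a weak Poincaré inequality along the whole annealing path.

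## 1 Introduction

Markov chain Monte Carlo is the default way to sample a distribution $p=\psi/Z$ when $\psi$ can be evaluated and $Z$ cannot. It is least understood when $\psi$ encodes hard constraints, because the chain must find solutions before it can move among them. The binary perceptron is the basic dense example. Its typical solutions are isolated, so a chain that flips one weight at a time cannot explore the uniform distribution over solutions.

Straziota et al. (2025) proposed changing the distribution. Their replica analysis of a diffusion sampler predicts that the obstruction disappears if each constraint carries the potential $U(s)=-\log s$ at temperature $T<1$. That sampler relies on Approximate Message Passing, and hence on unstructured random data. They therefore also introduced *$\tau$-annealing*, a single-flip chain in which a soft potential is gradually deformed into the barrier, and reported that it performs well on image data.

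This raises a question outside the reach of replica theory: on which data sets does barrier annealing work? We show that, for symmetric constraints, bounds on the entries and on the operator norm are enough.

**Perceptron problems.** The isolation of typical solutions goes back to Krauth and Mézard (1989). For the symmetric model of Aubin et al. (2019) it was proved by Perkins and Xu (2021) and Abbe et al. (2021); see also Gong and Li (2026). El Alaoui and Gamarnik (2024) showed that stable algorithms cannot sample the uniform distribution of that model at any load, and they expect annealing to be exponentially slow for it. Individual solutions of random instances can be found efficiently (Kim and Roche, 1998; Bansal and Spencer, 2020; Li et al., 2024), even inside a wide connected cluster (Abbe et al., 2022). Malatesta et al. (2026) give a replica criterion for when reweighting removes freezing.

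**Discrepancy.** On arbitrary data, the symmetric perceptron is the discrepancy problem of Spencer (1985). For $M\ge N$, solutions exist at $\kappa=C\sqrt{\log(2M/N)}$, and they can be found by partial coloring (Bansal, 2010; Lovett and Meka, 2015). Two recent works are closest to ours.

- Akbas and Sra (2026) prove lower bounds on partition functions with the same logarithmic barrier, in much greater generality. Those bounds do not provide a sampler.
- Guo, Spielman and Zhang (2026) obtain subgaussian signings from an Ising model. Subgaussianity and a union bound give $\kappa$ of order $\sqrt{\log M}$.

We know of no earlier result in which annealed single-flip dynamics reaches Spencer's bound on a deterministic class containing the Hadamard matrices.

**Annealing and curvature.** Weak Poincaré inequalities (Röckner and Wang, 2001) imply that annealing samples correctly (Huang et al., 2024). This approach has been carried out for the Sherrington–Kirkpatrick model (Du et al., 2026; Hou et al., 2026). Spectral gaps can also be derived from the Bochner identity of Boudou et al. (2006). Wang (2026) used it to prove a spectral criterion for Ising models, and Guo, Spielman and Zhang (2026) proved a stronger criterion. These criteria concern pairwise interactions. A barrier has unbounded, configuration-dependent curvature, and we can control it only outside a rare set.

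The **main contributions** of this paper are:

- A general criterion for annealing on the hypercube (Theorem 2). It suffices that, at every stage, the configurations with bad curvature have small weight compared with the *final* partition function.
- A sampling theorem for every data set with bounded entries and controlled operator norm (Theorem 4). It holds at Spencer's bound, and at every fixed margin when the load is small.
- Two consequences for the same data sets. The solutions contain an exponentially large connected cluster of diameter $N$, and annealing learns binary weights whenever a fractional separator has enough margin (Corollaries 5 and 6).
- A sampling theorem for the distribution of Straziota et al., with correlated Gaussian examples at small load (Theorem 7).

The results have three limitations. They require $T<1/4$ for arbitrary data and $T<1/3$ for Gaussian data, whereas the prediction for random data is $T<1$. The constants are far from the numerical thresholds. Finally, our softened potential is convex, and so differs from the one used in the experiments of Straziota et al.

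Section 2 introduces the dynamics and Section 3 the general criterion. Section 4 applies it to perceptrons, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries on Glauber Annealing

For a weight $\psi\ge0$ on $\{\pm1\}^N$ and a set $\mathcal B$, write $\psi(\mathcal B)=2^{-N}\sum_{w\in\mathcal B}\psi(w)$. Let $Z$ be the weight of the whole cube and $p\propto\psi$ the associated distribution. We write $p[g]$ for an expectation and $\operatorname{osc}(g)=\max g-\min g$.

Suppose $\psi>0$. Let $w^i$ be $w$ with coordinate $i$ flipped, and set
$$c_i(w)=\frac{\psi(w^i)}{\psi(w)+\psi(w^i)},\qquad \nabla_ig(w)=g(w^i)-g(w),\qquad \mathcal Lg=\sum_ic_i\nabla_ig .$$
A *Glauber update* picks $i$ uniformly and flips it with probability $c_i$. Its kernel is $I+\mathcal L/N$. With $v_i=c_i(1-c_i)$, the Dirichlet form is
$$\mathcal E(g)=-p[g\mathcal Lg]=\sum_ip\big[v_i(\nabla_ig)^2\big]=\sum_{\text{edges }ww'}\frac{p(w)p(w')}{p(w)+p(w')}\big(g(w)-g(w')\big)^2. \tag{1}$$

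**The annealing algorithm.** An *annealing path* is a sequence of positive weights $\psi_0,\dots,\psi_J$ such that $p_0$ is a product distribution and
$$\tfrac12\psi_{j-1}\le\psi_j\le\psi_{j-1}\quad\text{pointwise}.$$
The algorithm draws $w\sim p_0$. For $j=1,\dots,J$ it then performs $N^2$ Glauber updates for $\psi_j$.

## 3 Analysis of Annealing with the Bochner Formalism

Write $\psi=e^{-H}$. The *discrete Hessian* $K(w)$ has zero diagonal and entries
$$K_{ij}(w)=H(w)-H(w^i)-H(w^j)+H(w^{ij}),\qquad i\ne j.$$
Call $w$ *regular* if $K(w)\succeq-I$ and every row of $K(w)$ has Euclidean norm at most $1$. Large positive eigenvalues are allowed.

**Lemma 1.** *If $\mathcal B$ contains all irregular configurations, then for every $g$,*
$$\mathcal E(g)\le2\,p\big[(\mathcal Lg)^2\big]+2N^2p(\mathcal B)\operatorname{osc}(g)^2 .$$

When $\mathcal B$ is empty, this gives a spectral gap. Otherwise it does not rule out two phases that are each regular and are separated by $\mathcal B$. The next theorem rules them out by following the path.

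**Theorem 2.** *Let $\psi_0,\dots,\psi_J$ be an annealing path. Let $\mathcal B_j$ contain the irregular configurations of $\psi_j$, and put*
$$\eta=\frac{20N^2}{Z_J}\sum_{j=1}^J\psi_j(\mathcal B_j).$$
*Then, for all $j$ and $g$,*
$$\operatorname{Var}_{p_j}(g)\le3\,\mathcal E_j(g)+\eta\operatorname{osc}(g)^2. \tag{2}$$
*The algorithm ends within total variation distance $J(e^{-N/6}+\sqrt\eta)$ of $p_J$.*

**Success and failure of annealing.** Annealing can fail when a second phase appears and later becomes dominant. Theorem 2 shows that such a phase must have been separated from the first, at some stage, by an irregular set of comparable weight. Since weights only decrease along the path, it is harmless if that weight was already negligible compared with $Z_J$. The dynamical problem is thus reduced to estimates on partition functions.

## 4 Applications on Perceptron Models

### 4.1 Definitions

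The data matrix $X$ has rows $x^1,\dots,x^M\in\mathbb R^N$. The load is $\alpha=M/N$, and the stabilities are $s^\mu=\langle x^\mu,w\rangle/\sqrt N$. Put $\beta=1/T$.

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Taking it piecewise polynomial makes all the potentials below explicit. The barrier of *range* $\ell<\infty$ is
$$U(y)=\int_y^\infty(t-y)\varrho(t)^2\,dt,\qquad\varrho(t)=\frac{1-\chi(t/\ell)}{t},\qquad y>0 .$$
It equals $-\log y$ plus an affine function on $(0,\ell]$, and it vanishes on $[2\ell,\infty)$. For $\ell=\infty$ we set $\varrho(t)=1/t$ and $U(y)=-\log y$.

Let $f(y)=e^{-\beta U(y)}$ for $y>0$, and $f(y)=0$ otherwise. The two target weights are
$$\text{asymmetric: }\ \psi(w)=\prod_\mu f(s^\mu-\kappa),\qquad\quad\text{symmetric: }\ \psi(w)=\prod_\mu F(s^\mu),$$
where $F(s)=f(\kappa-s)f(\kappa+s)$. Each is positive exactly on the solutions, meaning $s^\mu>\kappa$ for all $\mu$ in the first case and $|s^\mu|<\kappa$ for all $\mu$ in the second.

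With $\ell=\infty$, the asymmetric weight is that of Straziota et al. With $\ell\ge2\kappa$, the symmetric weight is proportional to $\prod_\mu(\kappa^2-(s^\mu)^2)_+^\beta$. The symmetric model is the asymmetric one with the $2M$ examples $\pm x^\mu$ and margin $-\kappa$.

### 4.2 Implementation of $\tau$-annealing

Let $\varrho_\tau(y)=\chi(y/\tau)\varrho(y)$, extended by zero to $y\le0$. Define $U_\tau$ on $\mathbb R$ by
$$U_\tau''=\varrho_\tau^2,\qquad U_\tau=U\ \text{ on }[2\tau,\infty).$$
This potential is finite and convex, and it is affine for $y\le\tau$. Replacing $f$ by $f_\tau=e^{-\beta U_\tau}$ defines $F_\tau$, $\psi_\tau$, $Z_\tau$ and $p_\tau$.

We decrease $\tau$ in $J=N^5$ equal steps, from $\tau_0$ to $\tau_*=N^{-\zeta}$. Here $\tau_0=2\ell$ if $\ell<\infty$, and $\tau_0=N$ otherwise. The exponent $\zeta\in(0,1/4)$ depends only on $\beta$ and is chosen in the proofs. Appendix B checks that this is an annealing path. One run uses $N^7$ updates; we have not optimized this count.

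The remaining softness can be removed by accepting the final state with probability $\psi(w)/\psi_{\tau_*}(w)$, and otherwise restarting, for at most $N$ runs. We say that *annealing succeeds* if $Z>0$ and, for some constant $c>0$:

1. the final state of one run is within total variation distance $N^{-c}$ of $p$;
2. the output with the acceptance step is within $e^{-N^c}$ of $p$.

By Theorem 2, a sufficient condition is that for some $\gamma>0$,
$$\sum_j\psi_{\tau_j}(\mathcal B_j)\le e^{-N^\gamma}Z,\qquad Z_{\tau_*}\le(1+N^{-\gamma})Z. \tag{3}$$
Indeed, $\psi\le\psi_{\tau_*}$ gives $d_{\rm TV}(p_{\tau_*},p)\le1-Z/Z_{\tau_*}$. Moreover, an exact sample from $p_{\tau_*}$ is accepted with probability $Z/Z_{\tau_*}$, and then has law $p$.

Regularity depends on how many examples are close to the boundary. In the asymmetric notation, let $y^\mu=s^\mu-\kappa$ and $\omega_\tau(y)=y^{-1}\mathbf 1\{\tau/2\le y\le3\ell\}$. With $\omega_\mu=\omega_\tau(y^\mu)$, set
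$$R_\tau(w)=\max_i\frac1N\sum_\mu(\omega_\mu^2+\omega_\mu^4)\,(1+|x_i^\mu|)^3 .$$

**Lemma 3.** *Let $\Lambda,B\ge1$. Suppose that $\|X\|_{\rm op}\le\Lambda\sqrt N$, that $N^{-1}\sum_j(x_j^\mu)^4\le B$ for all $\mu$, and that $100|x_i^\mu|\le\sqrt N\min(\tau,\ell)$ for all $\mu,i$. There is $c_1=c_1(\beta,B)>0$ with the following property. If $R_\tau(w)\le c_1\Lambda^{-2}$, then the discrete Hessian of $\psi_\tau$ satisfies $K(w)\succeq-I/2$, and its rows have norm at most $1/2$.*

### 4.3 Symmetric Perceptron with Arbitrary Data

**Theorem 4.** *Fix $\beta>4$ and $\ell<\infty$. There are constants $c,C,N_0$ for which the following holds. Let $N\ge N_0$ and $2\le\Lambda\le N^c$. Let $X\in[-1,1]^{M\times N}$ be any matrix with $\|X\|_{\rm op}\le\Lambda\sqrt N$ and $M\le\Lambda N$. Then annealing succeeds for the symmetric model in each of two cases:*

*(a) $\kappa\ge C\sqrt{\log\Lambda}$;*

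*(b) $\kappa>0$ is fixed and $\alpha\le c\Lambda^{-2}$. In this case the constants also depend on $\kappa$.*

For a Hadamard matrix one can take $\Lambda=2$. Annealing then samples solutions at a constant $\kappa$, and none exist for $\kappa\le1$. More generally, when $M\ge N$ and $\Lambda$ is polynomial in $2M/N$, case (a) is Spencer's bound.

The restriction $\Lambda\le N^c$ costs nothing in case (a). Beyond it, and after enlarging $C$, a uniformly random $w$ is already an approximate sample, by a union bound.

The exponent $4$ comes from comparing two scales. At stage $\tau$, the irregular set has relative weight about $e^{-cN\tau^4}$. The rest of the path lowers the partition function by a factor of at most $e^{CM\tau^\beta}$.

Both estimates require that adding an example reduces the partition function by at most a constant factor. On arbitrary data we obtain this from inequality (2) for the system without that example. The proof is therefore an induction over subsets of the examples.

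**Corollary 5.** *In Theorem 4, suppose $\beta>8$. Join two solutions when they differ in one coordinate. Then one connected component has $p$-mass $1-o(1)$. It is invariant under $w\mapsto-w$, and it has at least $2^{N-1}e^{-N/\Lambda^2}$ elements.*

**Corollary 6.** *Under the hypotheses of Theorem 4, let $w^\star\in[-1,1]^N$ be given. With probability $1-o(1)$, $O(\log N)$ annealing runs produce $w\in\{\pm1\}^N$ with $|s^\mu(w)-s^\mu(w^\star)|\le2\kappa+2/\sqrt N$ for all $\mu$. In particular, if all stabilities of $w^\star$ exceed $2\kappa+1$, then $w$ classifies every example correctly.*

### 4.4 Asymmetric Perceptron with Correlated Gaussian Data

**Theorem 7.** *Fix $\beta>3$, $\kappa\in\mathbb R$ and $B\ge1$, and take $\ell=\infty$. Let the examples be independent with law $\mathcal N(0,\Sigma)$, where $B^{-1}I\preceq\Sigma\preceq BI$. There is $\alpha_0=\alpha_0(\beta,\kappa,B)>0$ such that, for $M\le\alpha_0N$, annealing succeeds with probability $1-o(1)$ over the data. The target is*
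$$p(w)\propto\prod_\mu(s^\mu-\kappa)_+^{\beta}.$$

The algorithm does not need to know $\Sigma$. The exponent improves from $4$ to $3$ because a Gaussian stability falls in a window of width $\tau$ with probability $O(\tau)$.

## 5 Conclusion

Annealing the shape of a logarithmic barrier is a correct polynomial-time sampler on a deterministic class of data sets, at the discrepancy scale of Spencer's theorem. Convexity gives good curvature outside a rare set, and the barrier makes that set lighter than the final partition function.

Two questions remain. The first is whether single-flip dynamics succeeds on random data for all $T<1$. The second is how far the dependence on the operator norm can be reduced, since unwhitened data often have a few very large singular values.

## References

- E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS, 2021.
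- E. Abbe, S. Li, A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. STOC, 2022.
- E. Akbas, S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
- B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. J. Phys. A, 2019.
- N. Bansal. Constructive algorithms for discrepancy minimization. FOCS, 2010.
- N. Bansal, J. Spencer. On-line balancing of random inputs. Random Struct. Algorithms, 2020.
- A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. J. Funct. Anal., 2006.
- H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717, 2026.
- A. El Alaoui, D. Gamarnik. Hardness of sampling solutions from the symmetric binary perceptron. arXiv:2407.16627, 2024.
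- S. Gong, S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275, 2026.
- H. Guo, D. A. Spielman, X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.
- Z. Hou, J. Liu, Y. Yu. Simulated annealing and weak Poincaré inequalities with inverse-polynomial accuracy for the Sherrington–Kirkpatrick model. arXiv:2610.09882, 2026.
- B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.
- J. H. Kim, J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. Syst. Sci., 1998.
- W. Krauth, M. Mézard. Storage capacity of memory networks with binary couplings. J. Physique, 1989.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- S. Li, T. Schramm, K. Zhou. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796, 2024.
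- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 2015.
- E. M. Malatesta, A. Passalacqua, R. Zecchina. On the robustness of noisy solutions in non-convex neural networks. arXiv:2607.27000, 2026.
- W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC, 2021.
- M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal., 2001.
- J. Spencer. Six standard deviations suffice. Trans. AMS, 1985.
- D. Straziota, E. Demyanenko, C. Baldassi, C. Lucibello. Generative diffusion for perceptron problems: statistical physics analysis and efficient algorithms. arXiv:2502.16292, 2025.
- M. Talagrand. Intersecting random half cubes. Random Struct. Algorithms, 1999.
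- S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

# Appendix

Unnumbered constants $C$ depend only on the fixed parameters and may change from line to line.

## A The Annealing Criterion

### A.1 Proof of Lemma 1

We follow the method of Boudou et al. (2006); compare the two-spin estimate of Wang (2026). The operator $c_i\nabla_i$ is conditional expectation over coordinate $i$, minus the identity. Hence $\sum_ip[(c_i\nabla_ig)^2]=\mathcal E(g)$.

For $i\ne j$, let
$$m_{ij}(w)=\Big(\frac1{p(w)}+\frac1{p(w^i)}+\frac1{p(w^j)}+\frac1{p(w^{ij})}\Big)^{-1}.$$
This is constant on each square with directions $i,j$. The sum of $\nabla_ig\,\nabla_jg$ over the four corners of such a square is $(\nabla_i\nabla_jg)^2$. Thus $\sum_wm_{ij}\nabla_ig\nabla_jg\ge0$, and
$$p[(\mathcal Lg)^2]\ge\mathcal E(g)+p\Big[\sum_{i\ne j}\Gamma_{ij}\nabla_ig\nabla_jg\Big],\qquad\Gamma_{ij}=c_ic_j-\frac{m_{ij}}{p}. \tag{4}$$

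Put $a=p(w^i)/p(w)$ and $a'=p(w^j)/p(w)$. Then $p(w^{ij})/p(w)=aa'e^{-K_{ij}}$, so
$$\frac{m_{ij}}p=\frac{aa'}{(1+a)(1+a')+e^{K_{ij}}-1}.$$
With $t=(1-c_i)(1-c_j)\in[0,1]$, this gives
$$\Gamma_{ij}=v_iv_jk_{ij},\qquad k_{ij}=\frac{e^{K_{ij}}-1}{1+t(e^{K_{ij}}-1)} .$$
The number $k_{ij}$ lies between $1-e^{-K_{ij}}$ and $e^{K_{ij}}-1$. Set $k_{ii}=0$.

At a regular configuration $|K_{ij}|\le1$, so $|k_{ij}-K_{ij}|\le K_{ij}^2$. The symmetric matrix $k-K$ then has absolute row sums at most $1$, and hence $k\succeq-2I$. The inner sum in (4) is therefore at least
$$-2\sum_iv_i^2(\nabla_ig)^2\ge-\tfrac12\sum_iv_i(\nabla_ig)^2 .$$
On $\mathcal B$ we use $|\Gamma_{ij}|\le1$, which bounds the sum below by $-N^2\operatorname{osc}(g)^2$. Substituting both bounds in (4) proves the lemma. ∎

### A.2 Proof of Theorem 2

Let $V_j=Z_j\operatorname{Var}_{p_j}$ and $D_j=Z_j\mathcal E_j$. We prove by induction that
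$$V_j(g)\le3D_j(g)+\Delta_j\operatorname{osc}(g)^2,\qquad\Delta_j=20N^2\sum_{k=1}^j\psi_k(\mathcal B_k). \tag{5}$$
Since $Z_j\ge Z_J$, this implies (2). For $j=0$ it follows from the Efron–Stein inequality.

**Transfer.** The quantity $V_j(g)=\min_a2^{-N}\sum_w\psi_j(w)(g(w)-a)^2$ is monotone in the weight. By (1), $D_j(g)$ is monotone and homogeneous of degree one in the weight. Thus $V_j\le V_{j-1}$ and $D_{j-1}\le2D_j$. The induction hypothesis gives, for every $g$,
$$V_j(g)\le6D_j(g)+\Delta_{j-1}\operatorname{osc}(g)^2. \tag{6}$$

**Restoring the constant.** Let $g_t=e^{t\mathcal L_j}g$, so that $\operatorname{osc}(g_t)\le\operatorname{osc}(g)$. Put $\varepsilon=2N^2\psi_j(\mathcal B_j)\operatorname{osc}(g)^2$. By Lemma 1,
$$\frac d{dt}D_j(g_t)=-2Z_j\,p_j[(\mathcal L_jg_t)^2]\le-D_j(g_t)+\varepsilon .$$
Hence $D_j(g_t)\le e^{-t}D_j(g)+\varepsilon$. Applying (6) to $g_2$, we obtain
$$V_j(g)=V_j(g_2)+2\int_0^2D_j(g_t)\,dt\le(6e^{-2}+2)D_j(g)+10\varepsilon+\Delta_{j-1}\operatorname{osc}(g)^2 .$$
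Since $6e^{-2}<1$, this proves (5). The coefficient of $\Delta_{j-1}$ is exactly one, so the errors add along the path and do not multiply.

**Sampling.** The kernel $P=I+\mathcal L_j/N$ is an average of orthogonal projections, so $P^2\preceq P$. For $h$ with values in $[0,2]$, inequality (2) gives
$$\operatorname{Var}(Ph)\le\operatorname{Var}(h)-\frac{\mathcal E_j(h)}N\le\Big(1-\frac1{3N}\Big)\operatorname{Var}(h)+\frac{4\eta}{3N}.$$
The density $h=p_{j-1}/p_j$ takes values in $[0,2]$, and so do its images under $P$. After $N^2$ updates its variance is at most $e^{-N/3}+4\eta$.

Stage $j$ therefore maps $p_{j-1}$ to within $e^{-N/6}+\sqrt\eta$ of $p_j$. Markov kernels contract total variation, so we may sum these errors over $j$. ∎

## B The Softened Barrier

### B.1 Elementary properties

For $\tau'\le\tau$,
$$U_{\tau'}(y)-U_\tau(y)=\int_y^\infty(t-y)\big(\varrho_{\tau'}(t)^2-\varrho_\tau(t)^2\big)\,dt\ge0. \tag{7}$$
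Thus $f\le f_{\tau'}\le f_\tau$. Each $f_\tau$ is nondecreasing and agrees with $f$ on $[2\tau,\infty)$. Since $f(y)\le Cy^\beta$ for $y>0$,
$$0\le f_\tau-f\le C\tau^\beta,\qquad f_\tau(y)\le Cy^\beta\ \text{ for }y\ge\tau/2. \tag{8}$$
If $\ell<\infty$, then also $f_\tau\le1$.

Differentiating (7) gives $|\partial_\tau U_\tau(y)|\le C(\max(-y,0)+\tau)/\tau^2$. In all our applications $|s^\mu|\le\Lambda\sqrt N$, $M\le\Lambda N$, $\Lambda\le\sqrt N$ and $\tau\ge N^{-1/4}$. Hence $|\partial_\tau\log\psi_\tau|\le CN^3$. The steps in $\tau$ are at most $N^{-4}$, so consecutive weights differ by a factor of at most $2$.

If $\ell<\infty$, then $\psi_{\tau_0}\equiv1$. If $\ell=\infty$, then $U_{\tau_0}$ is affine on the range of the $y^\mu$. In both cases $p_{\tau_0}$ is a product distribution, and we have an annealing path.

### B.2 Proof of Lemma 3

Flipping $w_i$ changes $y^\mu$ by $\delta_i^\mu=-2x_i^\mu w_i/\sqrt N$. Therefore
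$$K_{ij}=\beta\sum_\mu\delta_i^\mu\delta_j^\mu\int_0^1\!\!\int_0^1\varrho_\tau(y^\mu+t\delta_i^\mu+t'\delta_j^\mu)^2\,dt\,dt'. \tag{9}$$
For $k=0,1,2$ we have $|\varrho_\tau^{(k)}(y)|\le Cy^{-k-1}\mathbf 1\{\tau\le y\le2\ell\}$. Consequently
$$|\varrho_\tau^{(k)}(y^\mu+u)|\le C\omega_\mu^{k+1}\qquad\text{for }|u|\le\min(\tau,\ell)/4 .$$
This covers all the displacements used below. Write $R=R_\tau(w)$.

**Smallest eigenvalue.** The function $d\mapsto\varrho_\tau(z+d)\varrho_\tau(z-d)$ is even, and its second derivative is $O(\omega_\mu^4)$. Take $z=y^\mu+t\delta_i^\mu+t'\delta_j^\mu$ and $d=t\delta_i^\mu-t'\delta_j^\mu$. The integrand in (9) equals
$$\varrho_\tau(y^\mu+2t\delta_i^\mu)\,\varrho_\tau(y^\mu+2t'\delta_j^\mu)+O\big(\omega_\mu^4((\delta_i^\mu)^2+(\delta_j^\mu)^2)\big).$$
Define the matrix $G$ by $G_{\mu i}=\delta_i^\mu\int_0^1\varrho_\tau(y^\mu+2t\delta_i^\mu)\,dt$. Then
$$K=\beta G^\top G-\beta\operatorname{diag}(G^\top G)+E,$$
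where $E$ is symmetric with zero diagonal. We have $(G^\top G)_{ii}\le CR$ and
$$\sum_j|E_{ij}|\le\frac C{N^2}\sum_\mu\omega_\mu^4\sum_j\big(|x_i^\mu|^3|x_j^\mu|+|x_i^\mu||x_j^\mu|^3\big)\le CR .$$
Since $G^\top G\succeq0$, it follows that $K\succeq-CR\,I$.

**Row norms.** The integrand in (9) also equals $\varrho_\tau(y^\mu)^2+O(\omega_\mu^3(|\delta_i^\mu|+|\delta_j^\mu|))$. As a vector indexed by $j$, the contribution of the first term has norm at most
$$C\Lambda\Big(\frac1N\sum_\mu\omega_\mu^4(x_i^\mu)^2\Big)^{1/2}\le C\Lambda\sqrt R .$$
By the triangle inequality, the remainder has norm at most
$$C\sum_\mu\omega_\mu^3\big((\delta_i^\mu)^2\|\delta^\mu\|_2+|\delta_i^\mu|\,\|\delta^\mu\|_4^2\big)\le CR .$$
Here we used $\|\delta^\mu\|_2\le C$, $\|\delta^\mu\|_4^2\le C/\sqrt N$ and $\omega^3\le\omega^2+\omega^4$. A small enough $c_1$ gives both claims. ∎

## C Symmetric Perceptron with Arbitrary Data

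### C.1 Proof of Theorem 4

Choose $\zeta\in(1/\beta,1/4)$, with $\zeta>2/\beta$ if $\beta>8$. For $S\subseteq[M]$, a subscript $S$ means that only the examples in $S$ are retained. Define
$$\Omega_\tau(s)=\omega_\tau(\kappa-s)^4+\omega_\tau(\kappa+s)^4,\qquad W=\sum_{\mu\in S}\Omega_\tau(s^\mu).$$
Apply Lemma 3 to the examples $\pm x^\mu$, noting that $\omega_\tau^2\le9\ell^2\omega_\tau^4$. Its conclusion holds outside the set
$$\mathcal B_{S,\tau}=\{W>\delta N\},\qquad\delta=c_2\Lambda^{-2},$$
where $c_2\in(0,1)$ depends only on $\beta$ and $\ell$.

In case (a), set
$$\kappa_0=C_0\sqrt{\log\Lambda},\qquad\xi=4e^{-\kappa_0^2/10},\qquad b=1-\xi .$$
The constant $C_0$ is chosen below, large enough in particular that $b\ge1/2$. We take the constant $C$ of the theorem so that $\kappa\ge\kappa_0+3\ell+1$. In case (b), set
$$b=f(\kappa/2)^2\,\frac{\kappa^2}{2\kappa^2+96}.$$
The constants $c$ and $N_0$ are chosen last.

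We prove by induction on $|S|$ that
$$Z_{S\cup\{\nu\}}\ge b\,Z_S\qquad\text{for all }\nu\notin S. \tag{10}$$
Assume (10) for all proper subsets of $S$. Since $Z_\emptyset=1$, we have $Z_S\ge b^M>0$. We also have $Z_{S\setminus S'}\le b^{-|S'|}Z_S$ for all $S'\subseteq S$.

**Step 1: comparing weights.** If $0\le\tilde F\le F+\varepsilon$, then expanding the product gives
$$2^{-N}\sum_w\prod_{\mu\in S}\tilde F(s^\mu)\le\sum_{S'\subseteq S}\varepsilon^{|S'|}Z_{S\setminus S'}\le e^{M\varepsilon/b}Z_S. \tag{11}$$
By (8), $F_\tau\le F+C\tau^\beta$. Therefore
$$1\le Z_{S,\tau_*}/Z_S\le\exp\big(C\Lambda N^{1-\beta\zeta}/b\big)=1+O(N^{-\gamma_1}) \tag{12}$$
for some $\gamma_1>0$, provided $c$ is small.

**Step 2: examples near the boundary.** Fix $\sigma\in(0,3\ell]$. Split $\Omega_\tau=\Omega^{\rm near}+\Omega^{\rm far}$ according to whether the argument of $\omega_\tau$ is at most $\sigma$. Split $W$ in the same way.

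If $\tau>2\sigma$, then $W^{\rm near}=0$. Otherwise, let $\tilde F=F_\tau\exp(\tau^4\Omega^{\rm near})$. Since $\tau^4\Omega^{\rm near}\le32$, the bounds (8) give
$$\tilde F-F\le C\tau^\beta+C\tau^4F_\tau\Omega^{\rm near}\le C\tau^4\sigma^{\beta-4}.$$
Markov's inequality and (11) yield
$$\psi_{S,\tau}\big(W^{\rm near}>\delta N/2\big)\le Z_S\exp\Big(-N\tau^4\big(\delta/2-C\alpha\sigma^{\beta-4}/b\big)\Big). \tag{13}$$

In case (b), take $\sigma=3\ell$, so that $W^{\rm far}=0$, and take $c$ small. In case (a), take $\sigma=c_3\Lambda^{-3/(\beta-4)}$ with $c_3$ small. In both cases the right side of (13) is at most $Z_S\,e^{-\delta N\tau^4/4}$.

**Step 3: the remaining examples, in case (a).** Put $\theta=\delta\sigma^4/4$, which is bounded below by a fixed negative power of $\Lambda$. An example contributes at most $2\sigma^{-4}$ to $W^{\rm far}$, and it contributes only if $|s^\mu|\ge\kappa_0+1$. Hence $W^{\rm far}>\delta N/2$ implies $d(w)\ge\sqrt{\theta N}$, where
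$$d(w)=\Big(\sum_{\mu\in S}(|s^\mu|-\kappa_0)_+^2\Big)^{1/2}.$$

The function $d$ is convex and $\Lambda$-Lipschitz on $\mathbb R^N$. Under the uniform distribution, Hoeffding's inequality gives $\mathbb E\,d^2\le4Me^{-\kappa_0^2/2}$. For large $C_0$, the median of $d$ is thus at most $\frac12\sqrt{\theta N}$.

Talagrand's convex concentration inequality (Ledoux, 2001, Corollary 4.10) states that a convex $\Lambda$-Lipschitz function of independent uniform signs exceeds its median by $t$ with probability at most $4e^{-t^2/(16\Lambda^2)}$. Since $\psi_{S,\tau}\le1$,
$$\psi_{S,\tau}\big(W^{\rm far}>\delta N/2\big)\le4e^{-\theta N/(64\Lambda^2)}\le4Z_S\,e^{-\theta N/(128\Lambda^2)} .$$
The last inequality uses $Z_S\ge b^M\ge e^{-2\xi\Lambda N}$. We fix $C_0$ large enough that $2\xi\Lambda\le\theta/(128\Lambda^2)$.

Let $\gamma_2=(1-4\zeta)/2$. For small $c$ and large $N$, Steps 2 and 3 show that in both cases
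$$\sum_j\psi_{S,\tau_j}(\mathcal B_{S,\tau_j})\le e^{-N^{\gamma_2}}Z_S. \tag{14}$$
By Theorem 2, the distribution $p_*=p_{S,\tau_*}$ satisfies (2) with $\eta\le20N^2e^{-N^{\gamma_2}}$. It is invariant under $w\mapsto-w$. By (12), $p_S\le2p_*$ and $d_{\rm TV}(p_S,p_*)=o(1)$.

**Step 4: adding an example, in case (b).** Write $s=s^\nu$ and $u=p_*(|s|\le\kappa/2)$. Let $g$ be $4s/\kappa$ truncated to $[-1,1]$.

The function $g$ is odd, so $\operatorname{Var}_{p_*}(g)\ge1-u$. We have $|\nabla_ig|\le8/(\kappa\sqrt N)$, and for large $N$ this difference vanishes when $|s|>\kappa/2$. Hence $\mathcal E(g)\le16u/\kappa^2$. Inequality (2) gives
$$1-u\le48u/\kappa^2+o(1).$$
It follows that $p_S(|s|\le\kappa/2)\ge\kappa^2/(2\kappa^2+96)$ for large $N$. On this event $F(s)\ge f(\kappa/2)^2$. Therefore $Z_{S\cup\{\nu\}}/Z_S=p_S[F(s)]\ge b$.

**Step 5: adding an example, in case (a).** Write $s=s^\nu$ and
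$$\phi=2\kappa_0\tanh\big(s/(2\kappa_0)\big).$$
Fix $\lambda\in[0,\kappa_0/4]$. Extend the annealing path by the weights $\psi_{S,\tau_*}e^{\lambda'(\phi-2\kappa_0)}$, with $\lambda'$ increasing from $0$ to $\lambda$ in $N$ equal steps. The new factor is nonincreasing in $\lambda'$ and lies in $[e^{-\kappa_0^2},1]$. So this is again an annealing path.

The new factor changes each entry of $K$ by at most
$$\lambda\cdot\frac4N\cdot\frac1{2\kappa_0}\le\frac1{2N}.$$
Lemma 3 leaves a slack of $1/2$ in both regularity conditions. Configurations outside $\mathcal B_{S,\tau_*}$ therefore remain regular.

The final partition function is at least $e^{-\kappa_0^2}Z_S$, and $e^{\kappa_0^2}$ is at most polynomial in $N$. By (14) and Theorem 2, the tilted distribution $p_{*,\lambda}\propto p_*e^{\lambda\phi}$ satisfies (2) with superpolynomially small $\eta$. Since $|\nabla_i\phi|\le2/\sqrt N$, we have $\mathcal E(\phi)\le1$. Consequently
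$$\frac{d^2}{d\lambda^2}\log p_*[e^{\lambda\phi}]=\operatorname{Var}_{p_{*,\lambda}}(\phi)\le4 .$$

Symmetry gives $p_*[\phi]=0$, so $\log p_*[e^{\lambda\phi}]\le2\lambda^2$. If $s\ge\kappa_0$, then $\phi\ge0.9\kappa_0$. Taking $\lambda=\kappa_0/4$ gives $p_*(s\ge\kappa_0)\le e^{-\kappa_0^2/10}$, and hence
$$p_S(|s|\ge\kappa_0)\le4e^{-\kappa_0^2/10}=\xi .$$
Since $F(s)=1$ for $|s|\le\kappa_0$, this proves (10).

All the estimates are uniform in $S$, so the induction is complete. For $S=[M]$, (12) and (14) give condition (3). ∎

### C.2 Proof of Corollary 5

Let $\mathcal S$ be the set of solutions and $p_*=p_{\tau_*}$. Since $\zeta>2/\beta$, (12) gives $Np_*(\mathcal S^c)=o(1)$ for small $c$.

Let $\mathcal C$ be any union of components of $\mathcal S$. Every edge leaving $\mathcal C$ ends in $\mathcal S^c$, so (1) gives $\mathcal E(\mathbf 1_{\mathcal C})\le Np_*(\mathcal S^c)$. By (2),
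$$p_*(\mathcal C)\big(1-p_*(\mathcal C)\big)=o(1).$$
If every component had mass at most $1/3$, some union would have mass in $[1/3,2/3]$, a contradiction. So one component has mass above $1/3$, and therefore mass $1-o(1)$, under both $p_*$ and $p$.

By symmetry this component equals its own negative. Since $\psi\le1$, it has at least $2^{N-1}Z\ge2^{N-1}b^M$ elements. Finally, $b^M\ge e^{-N/\Lambda^2}$. This follows from the choice of $C_0$ in case (a), and holds for small $c$ in case (b). ∎

### C.3 Proof of Corollary 6

We use the rounding of Lovász et al. (1986). Round the entries of $z=(1+w^\star)/2$ to multiples of $2^{-k}$, where $k=\lceil\log_2N\rceil$. This changes each stability of $2z-1$ by at most $2/\sqrt N$.

For $j=k,\dots,1$, keep the columns $i$ for which $2^jz_i$ is odd, and set the other columns to zero. The resulting matrix satisfies the hypotheses of Theorem 4. Obtain a solution $w'$ by annealing, and add $2^{-j}w'_i$ to $z_i$ on the kept coordinates.

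The entries of $z$ stay in $[0,1]$ and become multiples of $2^{1-j}$. Each stability changes by less than $2^{1-j}\kappa$. At the end $w=2z-1$ is binary, and summing over $j$ proves the claim. ∎

## D Asymmetric Perceptron with Correlated Gaussian Data

Here $f(y)=y_+^\beta$. Since $\beta>3$, we can choose $q$, $r>1$ and $\zeta$ with
$$\max(4,\beta)<q<\beta+1/r,\qquad\frac1{\beta+1/r}<\zeta<\frac1q .$$
Let $r'=r/(r-1)$, and let $\pi$ be the uniform distribution on the cube. The constants $C$ in this appendix do not depend on $\alpha_0\le1$.

### D.1 Adding one example

The following is a version of the estimate in Talagrand (1999).

**Lemma 8.** *There are $\varepsilon,C>0$ such that the following holds for large $N$. Let $\rho\le e^{3\varepsilon N}\pi$ be a probability distribution. Let $x\sim\mathcal N(0,\Sigma)$, and put $Y=\rho[f(\langle x,w\rangle/\sqrt N-\kappa)]$. Then*
$$\mathbb E\,\max(Y,e^{-3\varepsilon N})^{-r'}\le C .$$

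*Proof.* Put $\theta=1/(8r'+8)$ and $\varepsilon=\theta^2/(20B^4)$. For an integer $2\le k\le2e^{3\varepsilon N}$, draw $w_1,\dots,w_k$ independently from $\rho$.

If the Gaussian variables $\langle x,w_1\rangle$ and $\langle x,w_2\rangle$ have correlation above $\theta$, then $w_1^\top\Sigma w_2>\theta N/B$. By Hoeffding's inequality, this has probability at most $e^{3\varepsilon N-\theta^2N/(2B^4)}$. Hence all pairwise correlations are at most $\theta$ with probability at least $7/8$.

Suppose $x$ is such that $Y\le1/k$. Since $f\ge1$ on $[1,\infty)$, with conditional probability at least $(1-1/k)^k\ge1/4$ all $k$ stabilities are below $\kappa+1$. Both events then hold with conditional probability at least $1/8$.

Slepian's inequality says that raising the correlations of standard Gaussian variables raises the probability that all of them lie below a given level. With independent standard Gaussians $z_0,\dots,z_k$, we obtain
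$$\tfrac18\,\mathbb P(Y\le1/k)\le\mathbb P\Big(\sqrt\theta\,z_0+\sqrt{1-\theta}\max_{1\le l\le k}z_l\le\sqrt B(|\kappa|+1)\Big).$$

The maximum is below $\sqrt{\log k}$ with probability at most $\exp(-k^{1/2-o(1)})$. Otherwise, for large $k$, the event requires $\sqrt\theta\,z_0\le-\frac12\sqrt{\log k}$. Thus $\mathbb P(Y\le1/k)\le Ck^{-1/(8\theta)}=Ck^{-r'-1}$. Summing this tail bound proves the lemma. ∎

### D.2 Comparing weights

Let $\bar q=3q/(q-4)$ and $\Lambda=3\sqrt B$. Let $\mathcal D$ be the event that
$$\|X\|_{\rm op}\le\Lambda\sqrt N,\qquad\max_{\mu,i}|x_i^\mu|\le\log N,$$
$$\max_\mu\frac1N\sum_j(x_j^\mu)^4\le4B^2,\qquad\max_i\frac1N\sum_\mu(1+|x_i^\mu|)^{\bar q}\le C\alpha_0 .$$
Standard Gaussian concentration and moment bounds give $\mathbb P(\mathcal D)\to1$.

On $\mathcal D$ we have $\sum_\mu(y^\mu)^2\le CN$ for every $w$. By the inequality of arithmetic and geometric means, for small $\alpha_0$,
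$$\psi_S(w)\le(CN/|S|)^{\beta|S|/2}\le e^{\varepsilon N}\qquad\text{for all nonempty }S\text{ and all }w. \tag{15}$$

For $\nu\notin S$, define
$$Q(S,\nu)=\max\big(Z_{S\cup\{\nu\}}/Z_S,\ e^{-3\varepsilon N}\big)^{-1}$$
if $Z_S>0$ and $p_S\le e^{3\varepsilon N}\pi$. Set $Q(S,\nu)=1$ otherwise. Suppose $k$ examples are added one at a time, in a fixed order, to a fixed initial set. Lemma 8 and successive conditioning give
$$\mathbb E\prod Q^{r'}\le C^k, \tag{16}$$
where the product runs over the $k$ additions.

**A lower bound on $Z$.** Suppose that $\mathcal D$ holds and that $j$ is the first index with $Z_{[j]}<e^{-\varepsilon N}$. By (15), for $i<j$ we have $e^{-\varepsilon N}\le Z_{[i]}\le e^{\varepsilon N}$ and $p_{[i]}\le e^{2\varepsilon N}\pi$. Therefore
$$\prod_{i\le j}Q([i-1],i)=\min\Big(\frac1{Z_{[j]}},\ \frac{e^{3\varepsilon N}}{Z_{[j-1]}}\Big)\ge e^{\varepsilon N}.$$
By (16), such an index exists with probability at most $MC^Me^{-\varepsilon N}$. This tends to zero for small $\alpha_0$. So the event $\mathcal G=\mathcal D\cap\{Z\ge e^{-\varepsilon N}\}$ has probability $1-o(1)$.

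**Removing examples.** On $\mathcal G$, (15) gives $Z\le e^{\varepsilon N}Z_S$. Hence $e^{-2\varepsilon N}\le Z_S\le e^{\varepsilon N}$ for every $S$, and every $Q(S,\nu)$ equals $Z_S/Z_{S\cup\{\nu\}}$. By (16),
$$\mathbb E\big[\mathbf 1_{\mathcal G}(Z_{S^c}/Z)^{r'}\big]\le C^{|S|}.$$

Let $h\ge0$ be a function in $L^r(\mathbb R)$. The examples in $S$ are independent of $p_{S^c}$. For fixed $w$, each $y^\mu$ has a density bounded by $\sqrt B$. Jensen's inequality gives
$$\mathbb E\Big[\mathbf 1\{Z_{S^c}>0\}\Big(p_{S^c}\Big[\prod_{\mu\in S}h(y^\mu)\Big]\Big)^{r}\Big]\le\big(C\|h\|_r\big)^{r|S|}.$$
Now expand $\prod_\mu(f+h)(y^\mu)$ over the set $S$ of factors equal to $h$, and apply Hölder's inequality to each term. This yields the analogue of (11):
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}{Z}\,2^{-N}\sum_w\prod_\mu(f+h)(y^\mu)\Big]\le\exp\big(CM\|h\|_r\big). \tag{17}$$

### D.3 Proof of Theorem 7

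Young's inequality gives $\omega^4(1+|x|)^3\le\omega^q+(1+|x|)^{\bar q}$, and $\omega^2\le1+\omega^4$. Examples with $y^\mu>1$ have $\omega_\mu<1$. Hence, on $\mathcal D$,
$$R_\tau\le\frac{2W}N+C\alpha_0,\qquad W=\sum_\mu\omega_\tau(y^\mu)^q\,\mathbf 1\{y^\mu\le1\}.$$
By Lemma 3, there is $\delta>0$ such that, for small $\alpha_0$, all configurations outside $\mathcal B_\tau=\{W>\delta N\}$ are regular. This set is empty for $\tau>2$.

Scaling gives $f_\tau(y)=\tau^\beta f_1(y/\tau)$. The function $f_1-f$ is bounded, vanishes on $[2,\infty)$, and decays exponentially at $-\infty$. Thus
$$\|f_\tau-f\|_r\le C\tau^{\beta+1/r}. \tag{18}$$

For $\tau\le2$, let $h=f_\tau\exp(\tau^q\omega_\tau^q\mathbf 1\{y\le1\})-f$. By (8),
$$0\le h\le(f_\tau-f)+C\tau^qy^{\beta-q}\,\mathbf 1\{0<y\le1\}.$$
Since $r(q-\beta)<1$, we have $\|h\|_r\le C\tau^q$. Markov's inequality and (17) give, for small $\alpha_0$ and $\tau_*\le\tau\le2$,
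$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\psi_\tau(\mathcal B_\tau)/Z\big]\le e^{-N\tau^q(\delta-C\alpha_0)}\le e^{-\delta N^{1-q\zeta}/2}.$$

Next, apply (17) with $h=f_{\tau_*}-f$. Since $\mathbb P(\mathcal G)\to1$ and $Z_{\tau_*}\ge Z$, we may subtract the term $S=\emptyset$ from the expansion. With (18), this gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(Z_{\tau_*}/Z-1)\big]\le CN^{1-\zeta(\beta+1/r)}.$$

By the choice of $\zeta$, we have $1-q\zeta>0$ and $1-\zeta(\beta+1/r)<0$. Sum the first bound over the $N^5$ stages, and apply Markov's inequality to both bounds. Condition (3) then holds, for some $\gamma>0$, with probability $1-o(1)$. ∎
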